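# How long must a perturbation be held? An exact convergence criterion for two-timescale SPSA

Claude

*Autonomous unpublished manuscript*

The two-timescale algorithm SPSA-2 for hidden Markov models draws a new perturbation every $L$ instants, and its published convergence theorem allows any $L$. We show that the theorem fails for every $L$: the iterates come to rest at a random point, which need not be near a stationary point. We then determine exactly how long the perturbations must be held. The criterion is the divergence of a single series. It does not involve the model, and no mixing rate is needed. For fixed $L$ and independent, identically distributed holding times $T$ of finite mean, it reads $E[T\log T]=\infty$. We also find the sharp threshold for arbitrary perturbation sequences, random or deterministic.

## 1. Introduction

Simultaneous Perturbation Stochastic Approximation (SPSA) estimates a gradient from two measurements, whatever the dimension of the parameter (Spall, 1992). When the objective is a long run average cost, the measurements must themselves be averages along simulated trajectories. Bhatnagar and Borkar (1997, 1998) obtained such averages for finite difference schemes by using two step-size sequences.

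Bhatnagar, Fu, Marcus and Bhatnagar (2001), cited below as BFMB, combined these ideas for hidden Markov models. Their algorithm SPSA-1 updates the parameter at increasingly distant instants. Their algorithm SPSA-2 averages the costs of two simulations with step-size $b(n)=n^{-\alpha}$, where $1/2<\alpha<1$. Every $L$ instants it updates the parameter with step-size $a(n)=1/n$ and draws a new perturbation. Theorem 4.5 of BFMB asserts that, for any $L$, the iterates converge almost surely to a small neighborhood of the stationary points. Later work on two-timescale SPSA introduced deterministic perturbations (Bhatnagar *et al.*, 2003), chaotic perturbations (Bhatnagar and Borkar, 2003) and Newton steps (Bhatnagar, 2005).

BFMB regard $L$ as arbitrary, yet report poor results with $L=1$. We therefore ask how long a perturbation actually has to be held.

The cost averages remember about $1/b(n)$ instants, and only the last $L$ of these were simulated under the current perturbation. The older ones contribute no drift. The effective step-size is thus of order $a(n)b(n)$, which is summable. As a result, Theorem 4.5 of BFMB is false, even for a noiseless quadratic in one variable. This difficulty does not affect SPSA-1.

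To find the correct statement, we allow $L$ to vary and allow a perturbation to be kept through several updates. Let $c(n)$ be the weight that the cost averages give, at the $n$th update, to samples taken under the current perturbation. Under the assumptions of Sections 2 and 3, we prove the following.

1. The conclusion of BFMB holds **if and only if** $\sum_n a(n)c(n)=\infty$. The equivalence holds for each model separately, however fast or slowly it mixes (Theorems 4.1 and 4.2).
2. Suppose that $L$ is fixed and that perturbations are kept for independent, identically distributed (i.i.d.) numbers of updates, distributed as $T$ with $E[T]<\infty$. The conclusion then holds if and only if $E[T\log T]=\infty$ (Theorem 4.3).
3. With $L$ fixed, the algorithm fails for every perturbation sequence whose reciprocals average to zero over $\ell$ updates at rate $(\log\ell)^{-p}$ with $p>1$. For $p=1$ there is a stationary sequence with which it succeeds. Theorem 4.4 gives the exact test on the rate.

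The closest earlier work concerns the transient bias of short simulation runs. L'Ecuyer *et al.* (1994) and L'Ecuyer and Glynn (1994) studied this bias for queues, and removed it from finite difference schemes by lengthening the runs. Liu *et al.* (2024) hold each random perturbation for $O(\log n)$ instants, and bound the mean squared gradient under uniform geometric mixing. Their scheme carries no cost average from one perturbation to the next, and we shall see that logarithmic holding times are far too short for SPSA-2. Lauand and Meyn (2026) study Markovian perturbations and high-pass filtering of the cost for static objectives, whereas the filter in SPSA-2 is low-pass. General two-timescale theory (Borkar, 1997) does not settle our question, because the averaged slow vector field vanishes when the perturbation is treated as noise. We are not aware of an earlier report of the failure, or of a necessary and sufficient condition.

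Section 2 sets out the model, and Section 3 the algorithm and its schedules. Section 4 proves the results, with one lemma deferred to the Appendix. Section 5 works out two examples, and Section 6 concludes.

## 2. The optimization problem

The state $S(t)=(X(t),Y(t))$, $t\ge0$, takes values in a closed subset $\mathcal S$ of a Euclidean space, and only $Y(t)$ is observed. The cost $h$ is a bounded continuous function of $Y$, which we write as $h(S)$. The parameter is constrained to a compact box $C\subset\mathbb R^N$, contained in the interior of a compact box $C'$.

For each $\theta\in C'$ the state has a transition kernel $p_\theta(s;ds')$ with a unique stationary distribution $\mu_\theta$. The objective is
$$J(\theta)=\int h\,d\mu_\theta .$$
As in BFMB, a $C'$-valued process $\{\kappa(t)\}$ is an *M-sequence* if $(\kappa(t),S(t))$ is adapted to a filtration $\{\mathcal G_t\}$ for which
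$$P(S(t+1)\in\cdot\mid\mathcal G_t)=p_{\kappa(t)}(S(t);\cdot).\tag{1}$$

We write $\|\cdot\|$ for the sup norm, which is also used for distances, and $|\cdot|$ for the Euclidean norm. Let $\pi$ be the coordinatewise projection onto $C$, and put
$$\rho(\theta)=|\pi(\theta-\nabla J(\theta))-\theta|,\qquad K=\{\theta\in C:\rho(\theta)=0\}.$$
Thus $K$ is the set of equilibria of the projected gradient flow.

**Assumptions**

- **(A1)** $J$ is continuously differentiable on $C'$.
- **(A2)** The map $(\theta,s)\mapsto p_\theta(s;\cdot)$ is weakly continuous.
- **(A3)** There are a continuous $V\ge0$ with compact sublevel sets and an $\epsilon_0>0$ with the following properties. The function $\phi(\theta,s)=\int V(s')p_\theta(s;ds')-V(s)$ is finite and continuous, and $\phi\le-\epsilon_0$ for $s$ outside a fixed compact set. Moreover, $\sup_tE[V(S(t))^2]<\infty$ under every M-sequence.
- **(A4)** The set $J(K)$ has empty interior.
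- **(A5)** There is a number $h_*$ such that $p_\theta(s;\{|h-h_*|<\epsilon\})>0$ for all $\theta$, $s$ and $\epsilon>0$.

The positive results use (A1)–(A4), and the negative results use only (A5).

Assumptions (A1)–(A3) are those that BFMB use for SPSA-1, with the regularity of $\phi$ needed in their Appendix made explicit. Assumption (A4) is the usual Sard condition. It holds if $K$ is countable. It also holds if $J$ is $N$ times continuously differentiable, by Sard's theorem on each face of $C$. Assumption (A5) holds for finite models with positive transition probabilities, and for observations with additive nondegenerate Gaussian noise. It also holds for the $M/G/1$ queue observed at arrivals, since the queue can empty before the next arrival.

## 3. Two-timescale SPSA with held perturbations

### 3.1. The algorithm

Time is divided into *blocks* $n=1,2,\dots$, where block $n$ has $L(n)\ge1$ instants. Given integers $1=r_1<r_2<\cdots$, the blocks $r_k\le n<r_{k+1}$ form the $k$th *period*. Throughout this period the perturbation is $\Delta(n)=\xi_k$. We call $(\{L(n)\},\{r_k\})$ the *schedule*. It is deterministic unless stated otherwise.

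**Condition (B).** The vectors $\xi_k$ are i.i.d. and independent of the noise driving the simulations. Their components are independent, symmetric and bounded, with $E[\xi_{k,i}^{-2}]<\infty$.

Symmetric $\pm1$ components are the standard example. Inverses of vectors are taken componentwise.

Fix $\theta(1)\in C$, step-sizes $a(n)>0$ and $0<b(n)\le1$, and $\delta>0$ so small that the perturbed parameters always lie in $C'$. Two simulations $S^+$ and $S^-$ run with independent noise. At each instant $t$ of block $n$ they use the parameters $\kappa^\pm(t)=\theta(n)\pm\delta\Delta(n)$, and
$$Z^\pm(t+1)=Z^\pm(t)+b(n)\big(h(S^\pm(t+1))-Z^\pm(t)\big),\qquad Z^\pm(0)=0.\tag{2}$$
Let $D(n)$ be the value of $(Z^--Z^+)/(2\delta)$ at the end of block $n$, with $D(0)=0$. The update is
$$\theta(n+1)=\pi\big(\theta(n)+a(n)D(n)\Delta(n)^{-1}\big).\tag{3}$$

The *standard step-sizes* are $a(n)=1/n$ and $b(n)=n^{-\alpha}$, with $1/2<\alpha<1$. SPSA-2 uses these with $L(n)\equiv L$ and $r_k=k$. BFMB leave the first block idle and lag $b(n)$ by one index, which changes only constants in what follows.

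For block $n$ in period $k$, the weight that (2) gives to samples from this period is
$$c(n)=1-\prod_{m=r_k}^{n}(1-b(m))^{L(m)}.\tag{4}$$
With the first three sums taken over the blocks of period $k$, define
$$A_k=\sum a(n),\qquad B_k=\sum a(n)b(n),\qquad \gamma_k=\sum a(n)c(n),\qquad \Gamma=\sum_{k\ge1}\gamma_k.\tag{5}$$
We use two conditions:

- **(S1)** $\sum_kA_k^2<\infty$.
- **(S2)** $\sum_na(n)b(n)<\infty$, and $1/b(n+1)-1/b(n)\le1$ for all $n$.

When $r_k=k$, (S1) is the usual condition $\sum a(n)^2<\infty$. The standard step-sizes satisfy (S2).

We call the algorithm *consistent* if for every $\eta>0$ there is a $\delta_0>0$ such that, for all $\delta\le\delta_0$ and all $\theta(1)$,
$$\limsup_n\operatorname{dist}(\theta(n),K)\le\eta\quad\text{almost surely (a.s.)}.$$
This is the conclusion of Theorem 4.5 of BFMB. We say that the algorithm *stalls* if, for all $\delta$ and $\theta(1)$, the iterates converge a.s. and
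$$P\Big(\sup_n\|\theta(n)-\theta(1)\|<\epsilon\Big)>0\quad\text{for every }\epsilon>0.$$
An algorithm that stalls is not consistent, except in the trivial case $K=C$.

### 3.2. Comparison of schedules

Section 4 shows that the algorithm is consistent when $\Gamma=\infty$ and stalls when $\Gamma<\infty$. To evaluate $\Gamma$, write $\asymp$ for equality up to positive constant factors. By (4),
$$c(n)\asymp\min\Big(1,\sum_{m=r_k}^nL(m)b(m)\Big).\tag{6}$$

Now take the standard step-sizes and $L(n)\equiv L$. Put $T_k=r_{k+1}-r_k$, and suppose that $r_{k+1}/r_k$ is bounded. Since $\sum_{j=1}^T\min(1,jx)\asymp T\min(1,Tx)$, we obtain
$$A_k\asymp\frac{T_k}{r_k},\qquad \gamma_k\asymp\frac{T_k}{r_k}\min(1,T_kr_k^{-\alpha}).\tag{7}$$
These estimates give the first four rows of Table 1. The last row is Theorem 4.3.

**Table 1.** Schedules for the standard step-sizes

| Block length | Perturbation redrawn | Consistent exactly when |
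|---|---|---|
| Fixed $L$ | At every update | Never |
| $\lceil n^p\rceil$ | At every update | $p\ge\alpha$ |
| $\lceil n^\alpha/(\log(n+1))^p\rceil$ | At every update | $p\le1$ |
| Fixed $L$ | At $r_k=\lfloor k^p\rfloor$, $p\ge1$ | $p\ge1/(1-\alpha)$ |
| Fixed $L$ | After i.i.d. times $T$, $E[T]<\infty$ | $E[T\log T]=\infty$ |

The fourth row gives a repair that keeps the regular updates of SPSA-2. For $\alpha=2/3$, the value used in the experiments of BFMB, it suffices to redraw the perturbation only when $n$ is a perfect cube. Redrawing at the perfect squares fails.

## 4. Convergence analysis

### 4.1. Convergence analysis for a given schedule

Condition (B) is in force throughout this subsection. Put
$$d(t)=\frac{h(S^-(t+1))-h(S^+(t+1))}{2\delta},\qquad H=\frac{\sup h-\inf h}{2\delta},$$
so that $|d(t)|\le H$ and $|D(n)|\le H$. Also put
$$\vartheta_k=\theta(r_k),\qquad \chi_k=\|\xi_k^{-1}\|,\qquad \sigma^2=E[\chi_k^2],\qquad U(n)=\sum_{m<n}a(m)D(m)\Delta(m)^{-1}.$$
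Let $I_k$ be the set of instants in period $k$, and let $\mathcal F_k$ be the history before that period. Then $\vartheta_k$ and $D(r_k-1)$ are $\mathcal F_k$-measurable, while $\xi_k$ is independent of $\mathcal F_k$ and $E[\xi_k^{-1}]=0$. Summing over the blocks of period $k$ gives
$$\sum\|\theta(n+1)-\theta(n)\|\le\sum\|U(n+1)-U(n)\|\le HA_k\chi_k.\tag{8}$$

The first lemma is a discrete form of the Lipschitz property of the Skorokhod map on an interval (cf. Kruk *et al.*, 2007).

**Lemma 4.1.** *Let $\pi$ project onto a compact interval. Suppose that $x_{j+1}=\pi(x_j+u_j)$, $y_{j+1}=\pi(y_j+v_j)$ and $x_m=y_m$. Then, for $n\ge m$,*
$$|x_n-y_n|\le\max_{m\le p\le n}\Big|\sum_{j=p}^{n-1}(u_j-v_j)\Big|.$$

**Proof.** By symmetry assume $x_n>y_n$. Let $p$ be the last index before $n$ with $x_p\le y_p$. For $p\le j<n$ we have $x_{j+1}>y_{j+1}$, so $x_{j+1}$ is not the lower endpoint and $y_{j+1}$ is not the upper one. Hence $x_{j+1}\le x_j+u_j$ and $y_{j+1}\ge y_j+v_j$. Subtract and sum over $j$. ■

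The next lemma separates the old samples from the new. Its last assertion is the reason that no separate condition is needed to remove transient bias.

**Lemma 4.2.** *There are deterministic weights $w(t)\ge0$, with $\sum_{t\in I_k}w(t)=\gamma_k$, such that*
$$U(r_{k+1})-U(r_k)=\xi_k^{-1}\Big[(A_k-\gamma_k)D(r_k-1)+\sum_{t\in I_k}w(t)d(t)\Big].\tag{9}$$
*Under (S2), the sequence equal to $w$ on $I_k$ and to zero elsewhere has maximum at most $B_k$ and total variation at most $2B_k$.*

**Proof.** For $t$ in block $n$, put $\hat b(t)=b(n)$. Put $\hat a(t)=a(n)$ if $t$ is the last instant of that block, and $\hat a(t)=0$ otherwise. All instants below lie in $I_k$. By (2), the value of $(Z^--Z^+)/(2\delta)$ after instant $u$ is
$$D(r_k-1)\prod_{s\le u}(1-\hat b(s))+\sum_{t\le u}d(t)\,\hat b(t)\prod_{t<s\le u}(1-\hat b(s)).$$
The coefficients sum to one, and the first equals $1-c(n)$ when $u$ ends block $n$. Multiply by $\hat a(u)$ and sum over $u$. This gives (9) and the stated total weight, with
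$$w(t)=\hat b(t)\sum_{u\ge t}\hat a(u)\prod_{t<s\le u}(1-\hat b(s)).$$

At the last instant of $I_k$ we have $w(t)=\hat a(t)\hat b(t)$. At earlier instants, (S2) gives
$$w(t)=\hat a(t)\hat b(t)+\hat b(t)\Big(\frac1{\hat b(t+1)}-1\Big)w(t+1)\le\hat a(t)\hat b(t)+w(t+1).$$
The total decrease of the sequence extended by zero is therefore at most $B_k$. Its total increase is the same. ■

**Lemma 4.3.** *Assume (A5). For every $n$ and $\epsilon>0$, the event $\{\max_{m\le n}\|\theta(m)-\theta(1)\|<\epsilon\}$ has positive conditional probability given the whole perturbation sequence.*

**Proof.** Fix the perturbations and $\epsilon'>0$. By (A5) and the independence of the two simulations, with positive probability every cost observed before block $n$ is within $\epsilon'$ of $h_*$. On that event $|D(m)|\le\epsilon'/\delta$ for all $m<n$. Take $\epsilon'$ small enough. ■

**Theorem 4.1.** *If (S1) holds and $\Gamma<\infty$, then $\theta(n)$ converges a.s. If (A5) also holds, the algorithm stalls.*

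**Proof.** Fix a coordinate $i$ and $n\ge r_k$. Sum (9) over the complete periods between $r_k$ and $n$, and bound the remaining part by (8). This expresses $U_i(n)-U_i(r_k)$ as a sum of three terms:

- a martingale whose $j$th increment has conditional variance at most $H^2\sigma^2A_j^2$;
- a term bounded by $H\sum_{j\ge k}\gamma_j\chi_j$;
- a term bounded by $H(\sum_{j\ge k}A_j^2\chi_j^2)^{1/2}$.

Doob's $L^2$ inequality and Lemma 4.1, with $v_j=0$, yield
$$E\Big[\sup_{n\ge r_k}\|\theta(n)-\vartheta_k\|\Bigm|\mathcal F_k\Big]\le2NH\sigma\Big[\sum_{j\ge k}\gamma_j+3\Big(\sum_{j\ge k}A_j^2\Big)^{1/2}\Big].\tag{10}$$
The right side is deterministic and tends to zero. The diameter of $\{\theta(n):n\ge r_k\}$ decreases in $k$, so it tends to zero a.s. Thus $\theta(n)$ converges.

Choose $k$ so that the right side of (10) is at most $\epsilon/4$. Given $\mathcal F_k$, the supremum in (10) is then less than $\epsilon/2$ with probability at least $1/2$. By Lemma 4.3, the $\mathcal F_k$-measurable event $\{\max_{m\le r_k}\|\theta(m)-\theta(1)\|<\epsilon/2\}$ has positive probability. The claim follows. ■

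For the converse we need a weighted ergodic lemma. Its proof, in the Appendix, adapts the occupation measure argument of Bhatnagar and Borkar (1997) and BFMB.

**Lemma 4.4.** *Assume (A1)–(A3). Let $\{\kappa(t)\}$ be an M-sequence, and let $v(t)\ge0$ be deterministic, with*
$$\sum_tv(t)^2<\infty,\qquad\sum_t|v(t+1)-v(t)|<\infty,\qquad\sum_tv(t)\|\kappa(t+1)-\kappa(t)\|<\infty\ \text{ a.s.}$$
*Then a.s., for every $R<\infty$,*
$$\lim_{u\to\infty}\ \sup\Big\{\Big|\sum_{t=u}^{u'}v(t)\big[h(S(t+1))-J(\kappa(t))\big]\Big|:\ u'\ge u,\ \sum_{t=u}^{u'}v(t)\le R\Big\}=0.$$

Define $\tau_k=\sum_{j<k}\gamma_j$ and
$$g_\delta(\theta)=E\Big[\frac{J(\theta+\delta\xi_1)-J(\theta-\delta\xi_1)}{2\delta}\,\xi_1^{-1}\Big].$$
By (B), $E[\xi_{1,j}/\xi_{1,i}]$ is one if $i=j$ and zero otherwise. With (A1), this shows that $g_\delta\to\nabla J$ uniformly on $C$ as $\delta\to0$. We now verify the noise condition of Kushner and Clark (1978), with time measured by $\tau_k$.

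**Lemma 4.5.** *Assume (A1)–(A3), (S1) and (S2). Then $e_k\to0$ a.s., where*
$$e_k=\sup\Big\{\Big\|U(n)-U(r_k)+\sum_{j=k}^{l-1}\gamma_jg_\delta(\vartheta_j)\Big\|:\ l\ge k,\ \tau_l-\tau_k\le2,\ r_l\le n\le r_{l+1}\Big\}.$$

**Proof.** Taking expectations shows that, a.s.,
$$\sum_kA_k^2\chi_k^2<\infty,\qquad\sum_kB_k\chi_k<\infty.\tag{11}$$
By (8), it suffices to consider $n=r_l$. Fix a coordinate $i$, and put
$$\bar d(t)=\frac{J(\kappa^-(t))-J(\kappa^+(t))}{2\delta},\qquad \bar d_j=\frac{J(\vartheta_j-\delta\xi_j)-J(\vartheta_j+\delta\xi_j)}{2\delta}.$$
By (9), the contribution of period $j$ is
$$\frac{(A_j-\gamma_j)D(r_j-1)}{\xi_{j,i}}+\gamma_j\Big(\frac{\bar d_j}{\xi_{j,i}}+g_{\delta,i}(\vartheta_j)\Big)+\sum_{t\in I_j}\frac{w(t)}{\xi_{j,i}}\big(\bar d(t)-\bar d_j\big)+\sum_{t\in I_j}\frac{w(t)}{\xi_{j,i}}\big(d(t)-\bar d(t)\big).$$
The first two terms are martingale differences with variances at most $H^2\sigma^2A_j^2$. The third is $O(A_j^2\chi_j^2)$, by (8) and the Lipschitz continuity of $J$. All three form a.s. convergent series, so their sums from $k$ to $l-1$ tend to zero uniformly in $l$.

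For the fourth term, condition on the whole sequence $\{\xi_j\}$. Each of $\kappa^\pm$ remains an M-sequence. For $t\in I_j$, let $v(t)$ be the positive part of $w(t)/\xi_{j,i}$; the negative part is treated in the same way. Lemma 4.2 and (8) give
$$\sum_tv(t)^2\le\sum_jA_j^2\chi_j^2,\qquad\sum_t|v(t+1)-v(t)|\le2\sum_jB_j\chi_j,$$
$$\sum_tv(t)\|\kappa^\pm(t+1)-\kappa^\pm(t)\|\le\sum_jB_j\chi_j\big(HA_j\chi_j+\operatorname{diam}C'\big).$$
These sums are finite by (11), since $B_j\le A_j$.

The series $\sum_j\gamma_j(\chi_j-E\chi_j)$ also converges a.s. Hence, for large $k$, the total weight $v$ of periods $k,\dots,l-1$ is at most $2\sigma+1$ whenever $\tau_l-\tau_k\le2$. Applying Lemma 4.4 to each simulation completes the proof. ■

Let $G>0$ bound $\|\nabla J\|$ on $C$.

**Lemma 4.6.** *Assume (A1)–(A3), (S1) and (S2). For each $\epsilon>0$ there is a $\delta_0>0$, depending only on $\epsilon$, $J$, $C$, $C'$ and the law of $\xi_1$, with the following property. If $\delta\le\delta_0$, then a.s., for all large $k$ and all $l\ge k$ with $\tau_l-\tau_k\le2$,*
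$$\|\vartheta_l-\vartheta_k\|\le G(\tau_l-\tau_k)+\epsilon,\tag{12}$$
$$J(\vartheta_l)\le J(\vartheta_k)-\sum_{j=k}^{l-1}\gamma_j\rho(\vartheta_j)^2+\epsilon.\tag{13}$$

**Proof.** Set $y_k=\vartheta_k$ and $y_{j+1}=\pi(y_j-\gamma_j\nabla J(\vartheta_j))$. Regard $y$ as moving at the last block of each period and resting at the other blocks. Lemma 4.1 then gives, for $k\le j\le l$,
$$\|y_j-\vartheta_j\|\le e:=2e_k+4\sup_C\|g_\delta-\nabla J\|.$$
This proves (12) as soon as $e\le\epsilon$.

For $y\in C$, $v\in\mathbb R^N$ and $0\le\gamma\le1$,
$$v\cdot(\pi(y-\gamma v)-y)\le-\gamma|\pi(y-v)-y|^2.$$
Indeed, in a coordinate with $v_i\ge0$ and distance $z$ to the lower endpoint, this says that $v_i\min(\gamma v_i,z)\ge\gamma\min(v_i,z)^2$. The other sign is symmetric.

Apply this inequality with $v=\nabla J(\vartheta_j)$ and $y=y_j$, noting that $\gamma_j\to0$ by (S1). Replacing $y_j$ by $\vartheta_j$ changes $|\pi(y-v)-y|^2$ by at most $4NGe$. Hence, with $\omega$ the modulus of continuity of $\nabla J$,
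$$J(y_{j+1})-J(y_j)\le-\gamma_j\rho(\vartheta_j)^2+\gamma_jNG\big(4e+\omega(e+G\gamma_j)\big).$$
Sum over $j$ and use $|J(y_l)-J(\vartheta_l)|\le NGe$. By Lemma 4.5, the total error is at most $\epsilon$ when $\delta$ is small and $k$ is large. ■

The remaining step is a standard use of the Sard condition (cf. Benaïm, 1999; Tadić and Doucet, 2017). We give it in full.

**Theorem 4.2.** *Assume (A1)–(A4), (S1) and (S2). If $\Gamma=\infty$, the algorithm is consistent, with $\delta_0$ independent of the schedule. If also (A5) holds and $K\ne C$, then the algorithm is consistent if and only if $\Gamma=\infty$.*

**Proof.** Let $\Gamma=\infty$, and let $k^+$ be the first index with $\tau_{k^+}-\tau_k\ge1$. For large $k$ this difference is at most 2. For $x>0$ put
$$\beta(x)=\tfrac12\min\Big(1,\frac{x}{4G}\Big)\min\{\rho(\theta)^2:\theta\in C,\ \operatorname{dist}(\theta,K)\ge x/2\}>0,$$
where a minimum over the empty set is taken to be one.

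Suppose that (12) and (13) hold with $\epsilon\le\min(x/4,\beta(x))$, and that $\operatorname{dist}(\vartheta_k,K)\ge x$. By (12), $\vartheta_j$ stays at distance at least $x/2$ from $K$ while $\tau_j-\tau_k<\min(1,x/(4G))$. Therefore (13) gives
$$\operatorname{dist}(\vartheta_k,K)\ge x\quad\Longrightarrow\quad J(\vartheta_{k^+})\le J(\vartheta_k)-\beta(x).\tag{14}$$

Fix $\eta>0$ and write $\beta=\beta(\eta)$. By (A4), there is a finite set $\mathcal Z$, disjoint from the compact set $J(K)$, that meets every closed interval of length $\beta/2$ in $[\min_CJ-\beta,\max_CJ]$. Choose $x>0$ so small that $\operatorname{dist}(J(\theta),\mathcal Z)\le x$ implies $\operatorname{dist}(\theta,K)\ge x$. Apply Lemma 4.6 with
$$\epsilon=\min(\eta/4,\ x/4,\ \beta/4,\ \beta(x)),$$
and consider only large $k$.

If $z\in\mathcal Z$ and $J(\vartheta_k)\le z$, then $J(\vartheta_{k^+})\le z$. This follows from (13) when $J(\vartheta_k)\le z-x$, and from (14) otherwise. Iterating, and using (13) at the intermediate indices, we obtain $J(\vartheta_l)\le z+\epsilon$ for every $l\ge k$.

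Now suppose that $\operatorname{dist}(\vartheta_k,K)\ge\eta$. Choose $z\in\mathcal Z$ between $J(\vartheta_k)-\beta$ and $J(\vartheta_k)-\beta/2$. By (14), $J(\vartheta_{k^+})\le z$, and so
$$J(\vartheta_l)\le J(\vartheta_k)-\beta/4\qquad\text{for all }l\ge k^+.$$
Since $J$ is bounded, this can happen for only finitely many $k$. By (8) and (11), the motion within a period tends to zero. Thus $\limsup_n\operatorname{dist}(\theta(n),K)\le\eta$ a.s.

The last assertion follows from Theorem 4.1. ■

**Remark.** The summability of $a(n)b(n)$ acts in both directions. It makes $\Gamma$ finite for SPSA-2. Through Lemma 4.2, it also gives the sample weights finite total variation under every schedule. This is why transients cannot bias the limit once $\Gamma$ is infinite.

### 4.2. Convergence analysis for fixed $L$

In this subsection the step-sizes are standard and $L(n)\equiv L$. The deterministic repair in Table 1 uses ever longer periods. We first show that a time-homogeneous rule can also succeed, even though it redraws the perturbation at a positive fraction of the updates.

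**Theorem 4.3.** *Assume (B). Let the period lengths $T_k$ be independent of one another, of $\{\xi_k\}$ and of the simulation noise. Suppose that $T_1$ is finite and that $T_2,T_3,\dots$ are distributed as $T$, with $E[T]<\infty$.*

1. *If $E[T\log T]=\infty$, the algorithm is consistent under (A1)–(A4).*
2. *If $E[T\log T]<\infty$, the algorithm stalls under (A5).*

**Proof.** Almost surely, $r_k/k\to E[T]$, and $T_k\le k$ for all large $k$. By (7), with random constants,
$$A_k\asymp\frac{T_k}{k},\qquad\gamma_k\asymp\frac{T_k}{k}\min(1,T_kk^{-\alpha}).$$
Since $\sum_kk^{-2}E[T^2\mathbf 1\{T\le k\}]\le2E[T]$, condition (S1) holds a.s.

Put $W_k=k^{-1}T_k\min(1,T_kk^{-\alpha})\mathbf 1\{T_k\le k\}$. Almost surely, $\Gamma$ and $\sum W_k$ converge or diverge together. The $W_k$ are independent and lie in $[0,1]$. Their sum is therefore a.s. finite if $\sum E[W_k]<\infty$, and a.s. infinite otherwise. Up to a finite correction for $k=1$, the sum of the expectations is
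$$E\Big[T\sum_{k\ge T}\frac{\min(1,Tk^{-\alpha})}{k}\Big].$$
Splitting the inner sum at $k=T^{1/\alpha}$ shows that it equals $(1/\alpha-1)\log T+O(1)$.

Hence $\Gamma=\infty$ a.s. in the first case, and $\Gamma<\infty$ a.s. in the second. Condition on the schedule and apply Theorems 4.2 and 4.1. ■

We now drop Condition (B) and the division into periods. Let $\{\Delta(n)\}$ be any bounded sequence, possibly deterministic, that is independent of the simulation noise and satisfies $\sup_{n,i}E[\Delta_i(n)^{-2}]<\infty$. We say that coordinate $i$ *averages at rate* $\psi$ if
$$E\Big|\frac1\ell\sum_{n=m}^{m+\ell-1}\frac1{\Delta_i(n)}\Big|\le\psi(\ell)\qquad\text{for all }m,\ell\ge1.$$

**Theorem 4.4.** *Let $\psi$ be positive and nonincreasing.*

1. *Suppose that $\sum_\ell\psi(\ell)/\ell<\infty$ and that coordinate $i$ averages at rate $\psi$. Then $\theta_i(n)$ converges a.s. Under (A5), $P(\sup_n|\theta_i(n)-\theta_i(1)|<\epsilon)>0$ for every $\epsilon>0$.*
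2. *Suppose that $\sum_\ell\psi(\ell)/\ell=\infty$. Then there is a stationary $\{-1,1\}^N$-valued sequence, all of whose coordinates average at rate $\psi(\ell)+\ell^{-1/4}$, with which the algorithm is consistent on every model satisfying (A1)–(A4).*

**Proof.** *Part 1.* Divide the indices $2^j\le n<2^{j+1}$ into intervals $P$ of length $\ell_j=2^{\lfloor\alpha j/2\rfloor}$. By (2), $|D(n)-D(n-1)|\le2HLb(n)$. Thus, for $m,n\in P$,
$$|a(n)D(n)-a(m)D(m)|\le H\ell_j4^{-j}+2HL\ell_j2^{-j-\alpha j}\le3HL\,2^{-j-\alpha j/2}.$$
Define
$$v_P=2^{-j}\sum_{n\in P}|\Delta_i(n)|^{-1},\qquad u_P=2^{-j}\Big|\sum_{n\in P}\Delta_i(n)^{-1}\Big|+3L\,2^{-\alpha j/2}v_P.$$
The increment of $U_i$ over $P$ has absolute value at most $Hu_P$. Over any part of $P$ it has absolute value at most $Hv_P$. There are $2^j/\ell_j$ intervals at level $j$, so
$$\sum_PE[u_P]\le\sum_j\big(\psi(\ell_j)+3L\psi(1)2^{-\alpha j/2}\big)<\infty,\qquad \sum_PE[v_P^2]\le\text{const}\cdot\sum_j\ell_j2^{-j}<\infty.$$
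The first series converges by Cauchy condensation.

Let $R_j=\sum u_P+\sup v_P$, both taken over the intervals of level at least $j$. Then $R_j\to0$ a.s., and Lemma 4.1 gives
$$\sup_{n\ge2^j}|\theta_i(n)-\theta_i(2^j)|\le2HR_j.$$
This proves convergence. The variables $R_j$ depend only on the perturbations. Condition on these, choose $j$ with $2HR_j<\epsilon/2$, and apply Lemma 4.3, whose proof did not use (B).

*Part 2.* Replace $\psi(\ell)$ by $\psi(\ell)/(1+\sum_{m\le\ell}\psi(m)/m)$. By the Abel–Dini theorem the series still diverges. We may therefore assume that $\psi<1$ and $\psi(\ell)\to0$.

Let $T^*$ be a positive integer-valued variable with $P(T^*>m)=\psi((m+1)^2)$ for $m\ge1$. Condensation gives $\sum_mP(T^*>m)/m=\infty$, that is, $E[\log T^*]=\infty$. Define $T$ by $P(T=m)\propto P(T^*=m)/m$. Then $E[T]<\infty$ and
$$E[T\log T]=E[T]\,E[\log T^*]=\infty.$$
Draw independent uniform vectors from $\{-1,1\}^N$ at the points of a stationary renewal process with gaps distributed as $T$, holding each until the next point. The resulting sequence is stationary, and Theorem 4.3 gives consistency.

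It remains to check the averaging rate. The renewal points cut a window of length $\ell$ into pieces of lengths $t_1,t_2,\dots$. Put $M=\lfloor\sqrt\ell\rfloor$. Given the renewal points, the pieces of length at most $M$ contribute at most $(\sum_{t_j\le M}t_j^2)^{1/2}\le\ell^{3/4}$ to the expected absolute sum. The gap containing any fixed index has the size-biased law of $T$, which is the law of $T^*$. The longer pieces therefore have expected total length at most $\ell P(T^*>M)\le\ell\psi(\ell)$. Dividing by $\ell$ gives the stated rate. ■

**Remark.** Part 1 covers every periodic sequence whose reciprocals sum to zero over a cycle, such as a nonconstant column of a normalized Hadamard matrix. It also covers stationary sequences with centered reciprocals and polynomially decaying autocovariances. Inserting such sequences into (2) and (3) therefore does not repair SPSA-2.

## 5. Worked examples

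Both examples use $N=1$, a fixed $L$, and a new symmetric $\pm1$ perturbation at every update.

**Example 1: the size of the error.** The probability supplied by Lemma 4.3 may be small. This example shows that the failure can be typical.

Let $C=[-2,2]$, $C'=\mathcal S=[-3,3]$, $S(t+1)=\kappa(t)$ and $h(s)=s^2/20$. Then $J(\theta)=\theta^2/20$ and $K=\{0\}$. To have the whole line as state space, add $(|S(t)|-3)^+/2$ to the dynamics and truncate $h$ outside $[-3,3]$. All the assumptions of BFMB then hold, and trajectories from $S(0)=0$ are unchanged.

Take the standard step-sizes, $\theta(1)=1$ and any $\delta\le1$. With $\lambda=1/10$, put $\Pi_n=\prod_{m<n}(1-\lambda a(m)c(m))$. We claim that
$$P\Big(\tfrac12\Pi_\infty\le\lim_n\theta(n)\le\tfrac32\Pi_\infty\Big)\ge0.96,\qquad\Pi_\infty\asymp L^{-1/(10\alpha)}.\tag{15}$$

Consider first the recursion without projection. Here
$$D(n)=(1-c(n))D(n-1)-c(n)\lambda\theta(n)\Delta(n).$$
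Put $x_n=\theta(n)/\Pi_n$, $z_n=D(n)/\Pi_{n+1}$ and $q_n=(1-c(n))/(1-\lambda a(n)c(n))\in[0,1]$. Then
$$x_{n+1}=x_n+a(n)q_nz_{n-1}\Delta(n),\qquad z_n=q_nz_{n-1}-(1-q_n)\frac{\lambda x_n\Delta(n)}{1-\lambda a(n)}.$$
Thus $\{x_n\}$ is a martingale with $x_1=x_2=1$. Convexity and induction give $E[z_n^2]\le E[x_n^2]/81$. It follows that
$$\sup_nE[x_n^2]\le\prod_{n\ge2}\Big(1+\frac1{81n^2}\Big)<1.008.$$
By Doob's maximal inequality, with probability at least $0.96$ every $x_n$ lies in $[1/2,3/2]$. On that event the projection never acts. This proves the first part of (15).

For the second part, use $1-c(n)\le n^\alpha/L$ when $n\le L^{1/\alpha}$, and $c(n)\le Ln^{-\alpha}$ otherwise. These bounds give
$$\Gamma=\alpha^{-1}\log L+O(1),$$
and $\Pi_\infty\asymp e^{-\lambda\Gamma}$. The final error is therefore a power of $L$, and reducing $\delta$ has no effect on it.

The experiments of BFMB used $\alpha=2/3$, $L=100$ and 3000 updates. Throughout such a run $c(n)>0.38$, so it ends before the loss of drift becomes severe. For $L=1$, the total effective step over an infinite run is only $\sum n^{-5/3}\approx2.1$. This is consistent with the contrast they report.

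**Example 2: larger step-sizes.** One might try to rescue a fixed $L$ by choosing step-sizes with $\sum a(n)^2<\infty$ and $\sum a(n)b(n)=\infty$. Transient bias, of the kind studied by L'Ecuyer *et al.* (1994), can then reverse the direction of search.

Let $C=[-1,1]$, let the hidden state store the last $L$ parameters, and let the cost be $Y(t+1)=2\kappa(t-L)-\kappa(t)$. The state space is compact, $J(\theta)=\theta$, and (A1)–(A4) hold. In block $n\ge2$ we have $d(t)=\Delta(n)-2\Delta(n-1)$. Hence
$$a(n)D(n)\Delta(n)=a(n)c(n)+a(n)\Delta(n)\big[(1-c(n))D(n-1)-2c(n)\Delta(n-1)\big].$$
The last terms are the increments of an $L^2$-bounded martingale, while $\sum a(n)c(n)\ge\sum a(n)b(n)=\infty$. Compare $\theta(n)$, from a late index onward, with the projected sequence having increments $a(n)c(n)$. Lemma 4.1 shows that $\theta(n)\to1$ a.s., which is the maximizer of $J$.

Together with Theorem 4.1, this shows that no step-sizes with $\sum a(n)^2<\infty$ make SPSA-2, with $L$ fixed, consistent on all models. It also shows that the summability condition in (S2) cannot be dropped from Theorem 4.2.

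## 6. Conclusions

SPSA-2 makes progress at rate $a(n)c(n)$, where $c(n)$ is the share of its cost averages collected under the current perturbation. With a fixed holding time these steps are summable, and the algorithm stalls. Under (S1) and (S2), divergence of their sum is necessary and sufficient for consistency on every nontrivial model satisfying (A1)–(A5). Regular updates can be retained by redrawing the perturbation less often, and a renewal rule of finite mean succeeds exactly when $E[T\log T]=\infty$. We have not treated periods so long that (S1) fails, or the rates of convergence of the consistent schedules.

## Appendix

**Proof of Lemma 4.4.** For a function $f$ on $C'\times\mathcal S$, write
$$Qf(\theta,s)=\int f(\theta,s')\,p_\theta(s;ds').$$
Let $\mathcal D$ be a countable family of nonnegative, compactly supported Lipschitz functions that is uniformly dense among the nonnegative, compactly supported continuous functions.

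*Step 1: convergent series.* We show that, for $f\in\mathcal D\cup\{V\}$, the series
$$\sum_tv(t)(Qf-f)(\kappa(t),S(t))\tag{16}$$
converges a.s. Put $f_t=f(\kappa(t),S(t))$, so that $\sup_tE[f_t^2]<\infty$. The general term is
$$v(t)\big[Qf(\kappa(t),S(t))-f(\kappa(t),S(t+1))\big]+v(t)\big[f(\kappa(t),S(t+1))-f_{t+1}\big]+v(t)[f_{t+1}-f_t].$$

By (1), the first part is a martingale difference, and its variances are summable. The second part is absolutely summable when $f$ is Lipschitz, and it vanishes when $f=V$. For the third part, sum by parts. Taking expectations shows that $\sum|v(t)-v(t-1)|f_t$ and $\sum v(t)^2f_{t+1}^2$ are finite a.s. The resulting series therefore converges, and the boundary term tends to zero.

The martingale series $\sum_tv(t)[h(S(t+1))-Qh(\kappa(t),S(t))]$ also converges a.s. Fix a sample point at which all these series converge.

*Step 2: invariance of limits.* Suppose that the conclusion fails at this sample point. Then there are intervals $\Lambda_j$ of instants, with left endpoints tending to infinity, such that the measures
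$$m_j=\sum_{t\in\Lambda_j}v(t)\,\delta_{(\kappa(t),S(t))}$$
have bounded mass, while $|\int(Qh-J)\,dm_j|$ stays bounded away from zero. Here $\delta_x$ denotes the unit mass at $x$.

Let $\mathcal S\cup\{\infty\}$ be the one point compactification. Pass to a subsequence along which $m_j\to m$ weakly on $C'\times(\mathcal S\cup\{\infty\})$, and let $m'$ be the restriction of $m$ to $C'\times\mathcal S$.

For $f\in\mathcal D$, the function $Qf$ is nonnegative and, by (A2), continuous. Its extension by zero at infinity is thus lower semicontinuous. The convergence of (16) gives
$$\int Qf\,dm'\le\liminf_j\int Qf\,dm_j=\lim_j\int f\,dm_j=\int f\,dm'.$$
Hence $m'Q\le m'$. The two measures have the same finite mass, so they are equal.

The kernel $Q$ leaves $\theta$ unchanged. Disintegrating in $\theta$ and using the uniqueness of the stationary distributions, we obtain
$$m'(d\theta,ds)=\nu(d\theta)\,\mu_\theta(ds)$$
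for some finite measure $\nu$ on $C'$.

*Step 3: no mass at infinity.* Under a constant parameter $\theta$, (A3) bounds the integrals of $V$ against the Cesàro averages of the laws of $S(t)$. These averages are therefore tight. By (A2) and uniqueness they converge to $\mu_\theta$. Thus $\int V\,d\mu_\theta<\infty$, and stationarity gives $\int\phi(\theta,s)\,\mu_\theta(ds)=0$.

Extend $\phi=QV-V$ by the value $-\epsilon_0$ at infinity. By (A3), the extension is upper semicontinuous and bounded above. The convergence of (16) for $f=V$ now yields
$$0=\lim_j\int\phi\,dm_j\le\int\phi\,dm=-\epsilon_0\,m(C'\times\{\infty\}).$$
So $m$ has no mass at infinity. Since $Qh-J$ is bounded and continuous on $C'\times\mathcal S$,
$$\int(Qh-J)\,dm_j\ \longrightarrow\ \int\nu(d\theta)\int\big(Qh(\theta,s)-J(\theta)\big)\,\mu_\theta(ds)=0.$$
This contradicts the choice of the intervals $\Lambda_j$. ■
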